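# Sparse Fast Fourier Transform from O(K) Samples, Almost Half of Them Corrupted, by Downsampling and Error Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Downsampling and syndrome decoding recover most of a randomly supported $K$-sparse spectrum from $O(K)$ samples in $O(K\log K)$ operations, as shown by Hsieh, Lu, and Pei. Their theorem assumes that every sample is correct.

We show that $O(K)$ samples suffice for the whole spectrum even when each sample is corrupted with probability $\rho\le\rho_0<1/2$, with the wrong values chosen by an adversary. For a length $N$ that is a power of two, and any $K$ up to a constant fraction of $N$, the algorithm reaches accuracy $\delta$ with high probability in
$$O\big(K\log K+(\rho K+\sqrt K)\log^6(N/\delta)\big)$$
operations. Without corruption it is deterministic and exact, and costs $O(K\log K)$. The order of the sample count and the threshold $1/2$ are optimal. The main tool is a nearly linear time decoder that separates linearly many sinusoids from linearly many spikes. It also gives an error-tolerant transform for generally $K$-sparse signals.

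**Index Terms:** Downsampling, error correction, outliers, sparse FFT, syndrome decoding.

## I. Introduction

### A. Background and Related Work

A sparse Fourier transform finds the $K$ important frequencies of a signal of length $N$ without reading the whole signal. In the *exactly* sparse case the other frequencies vanish. In the *generally* sparse case they act as noise.

Hassanieh *et al.* [2] treat arbitrary supports, in time $O(K\log N)$ for the first case and $O(K\log N\log(N/K))$ for the second. For random supports, downsampling can replace their filters. Ghazi *et al.* [3] obtain $O(K)$ samples in this way, at cost $O(K\log K+K(\log\log N)^{O(1)})$. Pawar and Ramchandran [4] reach $O(K\log K)$ when $N$ has suitable coprime factors.

Hsieh, Lu, and Pei [1] view each aliased frequency as a small BCH decoding problem. Their main theorem for exactly sparse signals [1, Theorem 2] uses $O(K)$ samples and $O(K\log K)$ operations. Except with probability exponentially small in $\tau K$, fewer than $\tau K$ aliased frequencies stay unresolved.

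These analyses do not allow gross errors, and a single wrong sample changes every output of the short FFT that contains it. Chen and De [5] study sparse transforms under outliers with random positions and adversarial values. Theirs is the closest work to this paper. By combining domain reduction with linear programming, they tolerate any outlier rate below $1/2$ for arbitrary supports, on the circle and on the Boolean cube. They use $\tilde O(K^2\log N)$ samples, where $N$ counts the candidate frequencies. Their time is polynomial in $K$, $\log N$, and the reciprocal of the smallest coefficient.

Convex programs can also remove outliers. Candès and Romberg [6] separate random spikes and sines at density $O(1/\log N)$, and Tropp [7] proves their linear independence at constant density. Chen *et al.* [8] give a linear-sparsity guarantee for basis pursuit on random supports. Li [9] and Nguyen and Tran [10] allow a constant fraction of corrupted measurements. The programs in these works have at least $N$ variables.

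**Table I. Algorithms for exactly $K$-sparse signals.**

| | Samples | Operations | Corruption rate | Signal model |
|---|---|---|---|---|
| [2] | $O(K\log N)$ | $O(K\log N)$ | 0 | any support |
| [3] | $O(K)$ | $O(K\log K+K(\log\log N)^{O(1)})$ | 0 | random support |
| [4] | $O(K)$ | $O(K\log K)$ | 0 | random support, special $N$ |
| [1] | $O(K)$ | $O(K\log K)$ | 0 | random support, partial recovery |
| [9], [10] | $K\log^{O(1)}N$ | $N^{O(1)}$ | constant | random signs |
| [5] | $\tilde O(K^2\log N)$ | $(K\log N)^{O(1)}$ | $\rho<1/2$ | any support, coefficients bounded below |
| This paper | $O(K)$ | $O(K\log K+(\rho K+\sqrt K)\log^6(N/\delta))$ | $\rho<1/2$ | random support |

### B. Our Contributions

Theorem 2 keeps the support model and the $O(K)$ samples of [1], recovers all frequencies, and drops the assumption that the samples are correct. Put $L=\log(N/\delta)$.

- At any fixed corruption rate below $1/2$, the cost is $O(KL^6)$. To our knowledge, no earlier algorithm tolerates a constant rate with both $O(K)$ samples and nearly linear time.
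- If $\rho\le L^{-6}$ and $K\ge L^{12}$, the cost is still $O(K\log K)$.
- If $\rho=0$, recovery is exact and the cost is $O(K\log K)$, independently of $N$.

The main new step is the decoder of Theorem 1. A first-order method for $\ell_1$ minimization quickly removes estimation errors that are spread out in time or in frequency. It is slow on errors that are sparse in both domains, such as a Dirac comb. We show that a small semidefinite program locates such an error well enough to shrink it by a constant factor.

A second step makes the extra cost scale with the number of corrupted samples. The corruption is itself a sparse random signal, so the algorithm can find it by calling itself with time and frequency exchanged.

Several ingredients are borrowed. Shifted downsampling and syndrome decoding come from [1], [3], the top-down schedule from [1], and the two-sample ratio test from [2]. Testing a locator polynomial on candidate roots appears in [1], [11]. Correcting outliers after domain reduction is the plan of [5]. Lemma 1 uses Maurey's empirical method in the manner of [12], [13]. We also use random paving [14], smoothing and acceleration [15], [16], and matrix multiplicative weights [17], which were applied to outlier removal in [18].

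The results are asymptotic, and neither the constants nor the logarithmic factors are optimized.

### C. Organization of This Paper

Section II treats exactly sparse signals, and Section III treats generally sparse signals. Section IV concludes. The Appendix proves Lemma 1.

## II. Error-Tolerant Sparse FFT for Exactly K-Sparse Signals

The method repeats three steps: downsample the signal, remove the errors from each downsampled signal, and decode the resulting syndromes.

### A. Problem Formulation

Let $N$ be a power of two, let $\omega_n=\exp(2\pi i/n)$, and write $x[t]=\sum_f\hat x[f]\omega_N^{ft}$. A set is *$p$-random* if it contains each index independently with probability $p$.

As in [1], $\hat x$ is supported on a $(K/N)$-random set $S$. We can read a signal $y$ that equals $x$ outside an independent $\rho$-random set $E$. Both sets are unknown. The values of $\hat x$ on $S$ and of $y$ on $E$ are arbitrary and may depend on both sets.

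We count exact arithmetic operations, comparisons, square roots, evaluations of roots of unity, and index operations. As in [1], we may also round a complex number to a nearest root of unity. This is done only once per output frequency.

Fix $\rho_0\in[1/4,1/2)$ and $c\ge1$, and let $\rho\le\rho_0$. Constants may depend on $\rho_0$ and $c$. We assume that $K$ and $n$ below are large, since otherwise the probability bounds are vacuous. Our guarantees only require supports to be *contained* in the random sets, so a random set may always be enlarged to a higher density. We write $P_\Omega$ for a coordinate projection and $h_\Omega=P_\Omega h$.

Let $n$ divide $N$, put $d=N/n$, and let $U$ be the unitary matrix with entries $\omega_n^{tb}/\sqrt n$. The *row* of $x$ with length $n$ and shift $l$ is
$$\tfrac1{\sqrt n}\big(x[dt+l]\big)_{t\in\mathbb Z_n}=Us_l,\qquad s_l[b]=\sum_{f\equiv b\ (\mathrm{mod}\ n)}\hat x[f]\,\omega_N^{fl}.\tag{1}$$
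A residue class $b$ is a *bucket*, and the numbers $s_l[b]$ are its *syndromes*.

The vector $s_l$ vanishes on empty buckets. Allowing for a dense perturbation $g$, an observed row therefore has the form
$$w=Ua+e+g,\tag{2}$$
where $a$ and $e$ have independent random supports. The next two subsections recover $a$ from $w$. In them, $S,E\subseteq\mathbb Z_n$ denote sets containing the supports of $a$ and $e$.

### B. Analysis of Random Supports

**Lemma 1.** For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Fix $p\in(0,1)$. Let $A$ be an $n\times n$ matrix with entries of modulus at most $\alpha$, and let $\Omega$ be $p$-random. With probability $1-n^{-\omega(1)}$, every $h\in\mathbb C^n$ satisfies
$$\|(Ah)_\Omega\|_1\le(p+\varepsilon)\|Ah\|_1+C_\varepsilon p^{1/3}\alpha\sqrt n\,\|h\|_1,\tag{3}$$
$$\|(Ah)_\Omega\|_2^2\le(p+\varepsilon)\|Ah\|_2^2+C_\varepsilon\alpha^2\log^3n\,\|h\|_1^2.\tag{4}$$

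Put $\gamma=(1-2\rho_0)/4\le1/8$, and fix $\varepsilon>0$ sufficiently small in terms of $\gamma$. The notation $O(\varepsilon)$ hides only absolute constants. For constants $\lambda,C_0$ chosen below, define
$$k=\frac{n}{C_0\log^4n},\qquad \|h\|_*=\|h\|_2+\frac{\|h\|_1}{\sqrt k},\qquad G=U^*(P_E-\rho_0I)U.$$
A vector with at most $k$ nonzero entries has $\|h\|_*\le2\|h\|_2$.

**Definition 1.** The pair $(S,E)$ is *good* if the following hold for all $h$.

- **(G1)** $\lambda(\|h\|_1-2\|h_S\|_1)+\|Uh\|_1-2\|(Uh)_E\|_1\ge\gamma(\|h\|_1+\|Uh\|_1)$.
- **(G2)** $\|(Uh)_E\|_2^2\le\rho_0\|h\|_2^2+\varepsilon\|h\|_*^2$, and both $\|(U^*h)_S\|_2$ and $\|(Gh)_S\|_2$ are at most $\varepsilon\|h\|_*$.
- **(G3)** $\|P_SGP_S\|\le\varepsilon$.

**Lemma 2.** For every fixed $c$ there are constants $\lambda$, $C_0$, and $0<p\le1/4$ such that a $p$-random $S$ and an independent $\rho_0$-random $E$ form a good pair with probability $1-O(n^{-c})$.

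*Proof.* Apply (3) to $U$ and $E$ with accuracy $\gamma$. Since $\rho_0+\gamma=1/2-\gamma$,
$$\|(Uh)_E\|_1\le(\tfrac12-\gamma)\|Uh\|_1+C_\gamma\|h\|_1.$$
Set $\lambda=4C_\gamma+2$. Next apply (3) to $U^*$, $S$, and the vector $Uh$, with accuracy $1/8$. For small $p$ this gives
$$\|h_S\|_1\le\tfrac14\|h\|_1+\tfrac{\gamma}{2\lambda}\|Uh\|_1.$$
The left side of (G1) is thus at least $\|h\|_1+\gamma\|Uh\|_1$.

We have $1/4\le\|G\|\le1$. By Hoeffding's inequality, all entries of $G$ are $O(\sqrt{(\log n)/n})$ with probability $1-O(n^{-c})$. Apply (4), with accuracy $\varepsilon^2/2$, to $(U,E)$, to $(U^*,S)$, and, conditionally on $E$, to $(G,S)$. This yields (G2) when $p\le\varepsilon^2/2$ and $C_0$ is large.

For (G3) we use the Bourgain–Tzafriri theorem in the form of [14, Theorem 5]. It says that for every $\varepsilon'\in(0,1)$, all small enough $p$, and all large $n$, a unit-norm matrix $A$ with entries bounded by $(\log n)^{-2}$ satisfies
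$$(\mathbb E\|P_SAP_S\|^q)^{1/q}\le\varepsilon',\qquad q=2\lceil\log n\rceil.$$
Take $A=G/\|G\|$ and $\varepsilon'=\varepsilon\exp(-c)$, and use Markov's inequality. ∎

### C. Error Correction of a Downsampled Signal

Let $(S,E)$ be good and let $w$ be as in (2). One round of the decoder starts from an estimate $z_{\rm old}$ and a radius $r$. We rescale so that $r=1$, and put $\mu=\gamma\varepsilon\sqrt k$. The analysis of the round assumes
$$\|z_{\rm old}-a\|_2\le1,\qquad \|g\|_2\le\frac{\varepsilon^2\mu}{4\sqrt n}=\Theta(\log^{-2}n).\tag{5}$$

#### 1) Step (i): Make the estimation error sparse in both domains

**Lemma 3.** Under (5), $O(n\log^3n)$ operations produce $z$ such that $u=z-a$ satisfies
$$\|u\|_2\le1+2\varepsilon,\qquad \|u\|_1+\|Uu\|_1+\|g\|_1\le\varepsilon\sqrt k.\tag{6}$$

*Proof.* Put $\sigma=\varepsilon^2\mu/n$. Let $h_\sigma(\zeta)$ equal $|\zeta|^2/(2\sigma)$ for $|\zeta|\le\sigma$ and $|\zeta|-\sigma/2$ otherwise. Its gradient is $(1/\sigma)$-Lipschitz, and $0\le|\zeta|-h_\sigma(\zeta)\le\sigma/2$. Define
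$$\Phi(z)=\lambda\|z\|_1+\sum_th_\sigma\big((w-Uz)_t\big),\qquad F(z)=\Phi(z)+\tfrac\mu2\|z-z_{\rm old}\|_2^2.$$

By the triangle inequality, $\Phi(a+u)-\Phi(a)$ is at least the left side of (G1) at $h=u$, minus $2\|g\|_1+n\sigma/2$. Since $\|g\|_1\le\varepsilon^2\mu/4$, every $u$ satisfies
$$\Phi(a+u)-\Phi(a)\ge\gamma(\|u\|_1+\|Uu\|_1)-\varepsilon^2\mu.\tag{7}$$
Let $z^\star$ minimize $F$. Strong convexity gives $F(a)\ge F(z^\star)+\frac\mu2\|z^\star-a\|_2^2$. Together with (7), this implies
$$\|z^\star-a\|_2^2+\|z^\star-z_{\rm old}\|_2^2\le1+2\varepsilon^2.$$

Run the accelerated proximal gradient method from $z_{\rm old}$, treating the sum over $t$ as the smooth part. An iteration takes two FFTs and a coordinatewise shrinkage. After $j$ iterations the objective exceeds its minimum by at most $2\|z^\star-z_{\rm old}\|_2^2/(\sigma j^2)$ [16, Theorem 4.4]. Thus $O(\sqrt{n/k})=O(\log^2n)$ iterations give $F(z)\le F(z^\star)+\varepsilon^2\mu/2$.

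It follows that $\|z-z^\star\|_2\le\varepsilon$, which proves the first bound. Also $\Phi(z)\le F(z)\le\Phi(a)+(1+\varepsilon^2)\mu/2$. By (7), $\|u\|_1+\|Uu\|_1\le\frac34\varepsilon\sqrt k$. Finally, $\|g\|_1\le\frac14\varepsilon\sqrt k$. ∎

#### 2) Step (ii): Locate and shrink the sparse error

Outside $S$ we have $u=z$, so the phases of the error are known there. We look for a profile of its magnitudes. Put $\theta=\varepsilon/\sqrt k$ and
$$\Lambda=\{b:|z_b|>\theta\},\qquad D=\{t:|(w-Uz)_t|>\theta\},\qquad Q=P_\Lambda U^*P_{D^c}UP_\Lambda.$$
Regard $Q$ as an operator on $\mathbb C^\Lambda$. For a probability vector $\pi$ on $\Lambda$, let
$$\varphi(\pi)=\sum_{b\in\Lambda}\min(\pi_b,9|z_b|^2).$$
The decoder can compute all of these. A *density matrix* is a positive semidefinite matrix of trace one.

**Lemma 4.** Assume (5) and (6).

(a) $\|u_S\|_2=O(\varepsilon)$.

(b) Every density matrix $X$ on $\mathbb C^\Lambda$ satisfies $(1-\rho_0)\sum_{b\in S\cap\Lambda}X_{bb}\le\operatorname{tr}QX+O(\varepsilon)$.

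(c) If $\|u\|_2\ge1/2$, some density matrix $X_\star$ has $\varphi(\operatorname{diag}X_\star)=1$ and $\operatorname{tr}QX_\star\le\rho_0+O(\varepsilon)$.

*Proof.* Part (a) is the bound on $(U^*h)_S$ in (G2), applied to $h=Uu$.

Since $z=u$ outside $S$ and $w-Uz=g-Uu$ outside $E$, (6) gives $|\Lambda\setminus S|\le k$ and $|D\setminus E|\le k$. Consider the orthogonal projection
$$\Pi=U^*P_{(E\cup D)^c}U=(1-\rho_0)I-G-U^*P_{D\setminus E}U.$$
Let $h\in\mathbb C^\Lambda$ be a unit vector, and put $h'=h-h_S$, which is $k$-sparse. By (G3) and (G2),
$$\|P_SGh_S\|_2\le\varepsilon,\qquad\|P_SGh'\|_2\le2\varepsilon,\qquad\|P_SU^*P_{D\setminus E}\|\le2\varepsilon.$$
Expanding and dropping the nonnegative term $h'^*\Pi h'$, we obtain
$$h^*Qh\ge h^*\Pi h\ge(1-\rho_0)\|h_S\|_2^2-11\varepsilon.$$
Averaging over the eigenvectors of $X$ proves (b).

For (c), let $u'=u_{\Lambda\setminus S}=z_{\Lambda\setminus S}$. Then
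$$\|u-u'\|_2^2\le\|u_S\|_2^2+\theta\|u\|_1=O(\varepsilon^2),$$
so $\|u'\|_2\ge1/3$. Take $X_\star=u'u'^*/\|u'\|_2^2$. Its diagonal entries are at most $9|z_b|^2$, which gives the first claim.

On $(E\cup D)^c$ the entries of $g-Uu$ have modulus at most $\theta$, so their total energy is at most $\theta\varepsilon\sqrt k=\varepsilon^2$. Since $\|g\|_2\le\varepsilon$, the vector $Uu'$ has norm $O(\varepsilon)$ on that set. On $E$ its energy is at most $(\rho_0+4\varepsilon)\|u'\|_2^2$, by (G2). These two sets cover $D^c$, which gives the second claim. ∎

**Lemma 5.** Assume (5) and (6), and let $\beta\in(0,1)$. In $O(n\log n\log^2(n/\beta))$ operations we can compute $z_{\rm new}$ such that $\|z_{\rm new}-a\|_2\le1-\gamma^2/4$ with probability at least $1-\beta$.

*Proof.* If $\Lambda$ is empty, return $z$. In that case $\|u\|_2<1/2$ by Lemma 4(c). Otherwise put $\kappa=1/(1-\rho_0)<2$. We approximately maximize $\varphi(\operatorname{diag}X)-\kappa\operatorname{tr}QX$.

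*The iteration.* Let $T=\lceil2\varepsilon^{-2}\log(n/\beta)\rceil$. For $j=1,\dots,T$, let $X_j$ be the density matrix proportional to $\exp(\varepsilon\sum_{i<j}A_i)$. Compute a probability vector $\pi_j$ approximating $\operatorname{diag}X_j$, as described next. Let $W_j$ be the diagonal indicator matrix of $\{b:\pi_{j,b}<9|z_b|^2\}$, and set
$$A_j=(W_j+2I-\kappa Q)/3.$$
Then $0\preceq A_j\preceq I$. For any sequence with this property, the regret bound for matrix multiplicative weights [17] says that every density matrix $X$ satisfies
$$\frac1T\sum_j\operatorname{tr}A_j(X-X_j)\le\varepsilon+\frac{\log n}{\varepsilon T}\le2\varepsilon.\tag{8}$$

*Computing $\pi_j$.* Let $Y$ be the Taylor polynomial of degree $8T$ for $\exp(\frac\varepsilon2\sum_{i<j}A_i)$. The exponent lies between $0$ and $TI$, so each eigenvalue is approximated with relative error at most $\varepsilon$. Hence $Y^2/\operatorname{tr}Y^2$ is within $O(\varepsilon)$ of $X_j$ in trace norm.

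Draw $\lceil\varepsilon^{-2}\rceil$ independent random sign vectors $\chi$. Average the vectors $(|(Y\chi)_b|^2)_b$, and normalize the result to obtain $\pi_j$. The variable $|(Y\chi)_b|^2$ has mean $(Y^2)_{bb}$ and variance at most $2((Y^2)_{bb})^2$. The average divided by $\operatorname{tr}Y^2$ therefore has expected $\ell_1$ error at most $\sqrt2\,\varepsilon$. Normalization at most doubles this error.

So $\Delta_j=\|\pi_j-\operatorname{diag}X_j\|_1$ lies in $[0,2]$ and has conditional mean $O(\varepsilon)$ given the past. By Azuma's inequality, $\frac1T\sum_j\Delta_j=O(\varepsilon)$ with probability at least $1-\beta$.

The matrix $\sum_{i<j}A_i$ is diagonal plus a multiple of $Q$, so applying it takes two FFTs. The total cost is $O(T^2n\log n)$.

*The update.* Let $\bar\pi$ be the average of the $\pi_j$. Define a unit vector on $\Lambda$ by $\xi_b=\sqrt{\bar\pi_b}\,z_b/|z_b|$, and return $z_{\rm new}=z-\gamma\xi$. If $\|u\|_2<1/2$, the new error is at most $5/8$. Assume therefore that $\|u\|_2\ge1/2$.

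The diagonal of $W_j$ is a supergradient of the concave function $\varphi$ at $\pi_j$. With $X_\star$ from Lemma 4(c),
$$\begin{aligned}1&\le\varphi(\pi_j)+\operatorname{tr}W_j(X_\star-X_j)+\Delta_j\\&\le\varphi(\pi_j)-\kappa\operatorname{tr}QX_j+\kappa\rho_0+3\operatorname{tr}A_j(X_\star-X_j)+\Delta_j+O(\varepsilon).\end{aligned}$$
Let $\varphi'(\pi)=\sum_{b\in\Lambda\setminus S}\min(\pi_b,9|u_b|^2)$. Lemma 4(b) gives
$$\varphi(\pi_j)-\kappa\operatorname{tr}QX_j\le\varphi'(\pi_j)+\Delta_j+O(\varepsilon).$$
Average over $j$, and use (8) and the concavity of $\varphi'$. This yields
$$\varphi'(\bar\pi)\ge1-\kappa\rho_0-O(\varepsilon)\ge4\gamma-O(\varepsilon).$$

Now $\min(\bar\pi_b,9|u_b|^2)\le3\sqrt{\bar\pi_b}\,|u_b|$, and $\xi_b$ has the phase of $u_b$ on $\Lambda\setminus S$. By Lemma 4(a),
$$\operatorname{Re}\langle\xi,u\rangle\ge\tfrac13\varphi'(\bar\pi)-\|u_S\|_2\ge\gamma.$$
Consequently $\|u-\gamma\xi\|_2^2\le(1+2\varepsilon)^2-\gamma^2\le1-\gamma^2/2$. ∎

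**Theorem 1.** Let $(S,E)$ be good, and let $w$ be as in (2). Suppose that $R\ge\|a\|_2$, $\nu\in(0,R]$, and $\beta\in(0,1)$ are given, and put $H=\log(2R/\nu)$. In $O(Hn\log n\log^2(nH/\beta))$ operations we can compute $z$ such that, with probability at least $1-\beta$,
$$\|z-a\|_2\le\nu+O(\log^2n)\|g\|_2.$$

*Proof.* Start from zero. Run Steps (i) and (ii) with radii $r_j=R(1-\gamma^2/4)^j$ until $r_j\le\nu$, sharing the failure probability among the $O(H)$ rounds. After round $j$, project the result onto the ball of radius $r_j$ about the previous estimate. If $a$ lies in that ball, this does not increase the error.

While the noise condition in (5) holds, induction shows that the error before round $j$ is at most $r_j$. If the condition first fails at round $j$, then $r_j=O(\log^2n)\|g\|_2$, and all remaining moves add up to $O(r_j)$. ∎

### D. Syndrome Decoding

The corrected syndromes are approximate, and the coefficients may be arbitrarily small. The following decoder needs no rank decision.

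**Lemma 6.** Let $M\ge4$, and let $V=\{\omega_M^f:f\equiv b\pmod n\}$ for some $n$ dividing $M$. Given numbers $\tilde s_0,\dots,\tilde s_{2m-1}$, we can compute in $O(m^3\log M)$ operations an $m$-sparse $\tilde v\in\mathbb C^V$ with $\|\tilde v\|_1\le M^m\max_l|\tilde s_l|$. If some $m$-sparse $v$ satisfies $|\tilde s_l-\sum_{\zeta\in V}v_\zeta\zeta^l|\le\eta$ for all $l<2m$, then $\|\tilde v-v\|_1\le3M^{3m}\eta$.

*Proof.* Distinct $M$th roots of unity are at least $4/M$ apart. For $q$ such roots $\zeta_i$, the coefficient $\ell_1$ norms of the Lagrange polynomials therefore sum to at most $q(M/2)^{q-1}\le M^{q-1}$. For any numbers $v_i$ and any polynomial $\Psi$ of degree less than $q$, it follows that
$$\sum_i|v_i|\le M^{q-1}\max_{l<q}\Big|\sum_iv_i\zeta_i^l\Big|,\qquad\|\Psi\|_1\le M^{q-1}\max_i|\Psi(\zeta_i)|.\tag{9}$$

Find $\Psi(\zeta)=\sum_{i=0}^m\psi_i\zeta^i$ with $\|\Psi\|_1=1$ and $\sum_i\psi_i\tilde s_{l+i}=0$ for $l<m$. This is a homogeneous system of $m$ equations in $m+1$ unknowns. By (9), the set
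$$V'=\{\zeta\in V:|\Psi(\zeta)|<M^{-m}\}$$
has at most $m$ elements. Let $\tilde v$ be the vector on $V'$ that matches the first $|V'|$ syndromes. Its norm bound follows from (9).

If $v$ is as stated, then $|\sum_\zeta v_\zeta\Psi(\zeta)\zeta^l|\le\eta$ for $l<m$. By (9), $\sum_\zeta|v_\zeta\Psi(\zeta)|\le M^m\eta$, so $v$ has $\ell_1$ norm at most $M^{2m}\eta$ outside $V'$. One more use of (9) gives $\|\tilde v-v_{V'}\|_1\le M^m(1+M^{2m})\eta$. This proves the error bound.

It remains to list $V'$. On the unit circle, $|\Psi|^2-M^{-2m}$ is a trigonometric polynomial with positive mean, so it has at most $2m$ zeros. After a half-angle substitution, a Sturm sequence counts its zeros on an arc in $O(m^2)$ operations. Bisect $V$, stopping at single points and at arcs with no zero, on which the sign is constant. This examines $O(m\log M)$ arcs. ∎

### E. Top-Down Iterative Strategy

Take $p$ from Lemma 2 with exponent $c+1$, and assume $K\le pN$. Let $B_0$ be the least power of two that is at least $K/p$. Let $M$ be the smaller of $N$ and the least power of two that is at least $K^{c+2}$. For a large integer constant $m_0$, put
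$$B_j=2^{-16j}B_0,\qquad m_j=32^jm_0,\qquad0\le j\le J=\lceil\log_8\log K\rceil.$$
Stage $j$ uses $B_j$ buckets and decodes up to $m_j$ frequencies in each. Note that $m_J=O(\log^{5/3}K)$ and $B_J\ge K/\log^{O(1)}K$.

An overloaded bucket may create up to $m_j$ false frequencies. To account for them, define
$$Z_0(b)=|\{f\in S:f\equiv b\ (\mathrm{mod}\ B_0)\}|,\qquad Z_{j+1}(b)=\sum_{\substack{b'\in\mathbb Z_{B_j}\\b'\equiv b\ (\mathrm{mod}\ B_{j+1})}}2Z_j(b')\,\mathbf 1[Z_j(b')>m_j].$$
Let $S_j=\{b\in\mathbb Z_{B_j}:Z_j(b)>0\}$. These sets depend only on $S$, so they are independent of $E$.

**Lemma 7.** Each $S_j$ is $p_j$-random for some $p_j\le p$. With probability $1-O(K^{-c})$, we have $Z_J(b)\le m_J$ for all $b$, and the elements of $S$ are distinct modulo $M$.

*Proof.* For fixed $j$, the variables $Z_j(b)$ are independent and identically distributed. We claim that $\mathbb E\exp(3^{-j}Z_j)\le2$. This holds for $j=0$, since $Z_0$ is binomial with mean at most $1/4$. If it holds for $j$, then
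$$\mathbb E\exp\big(3^{-j-1}\cdot2Z_j\mathbf 1[Z_j>m_j]\big)\le1+2\exp(-3^{-j-1}m_j)\le1+2\exp(-m_0/3).$$
For large $m_0$, the $2^{16}$th power of the right side is at most $2$. This proves the claim.

It follows that $\Pr[Z_j>m_j]\le2\exp(-8^jm_0)$. Hence $p_{j+1}\le2^{17}\exp(-m_0)\le p$, while $p_0\le K/B_0\le p$. At stage $J$, the probability of any overload is at most $2B_JK^{-m_0}=O(K^{-c})$. If $M<N$, the expected number of pairs in $S$ that collide modulo $M$ is at most $K^2/M\le K^{-c}$. ∎

A *corrector* receives a row (2) together with bounds $R\ge\|a\|_2$ and $\nu\ge\|g\|_2$. It has *gain* $\Gamma\ge1$ for a pair of support sets if it returns $a$ within distance $\Gamma\nu$ whenever $a$ and $e$ are supported on those sets. If there is no corruption, multiplication by $U^*$ has gain $1$. For a good pair, Theorem 1 gives a randomized corrector with gain $O(\log^2n)$.

> **Algorithm 1.** Input: $y$, a noise bound $\eta\in[0,1]$, and a corrector with gain $\Gamma$. Put $\Gamma_j=\prod_{i<j}(\Gamma M^{5m_i})$.
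>
> 1. For $\iota=0,1$, let $y^{(\iota)}[t]=y[(N/M)t+\iota]$ for $t\in\mathbb Z_M$, and set $z^{(\iota)}=0$.
> 2. For $\iota=0,1$ and $j=0,\dots,J$:
>    - For each $l<2m_j$, read the row of $y^{(\iota)}$ with length $B_j$ and shift $l$. Subtract the same row of the signal whose spectrum is $z^{(\iota)}$. Call the corrector with $R=\Gamma_jN$ and $\nu=\Gamma_j\eta$.
>    - Apply Lemma 6 with $m=m_j$ to the corrected syndromes of each bucket, and add the results to $z^{(\iota)}$.
> 3. For each $b$ with $z^{(0)}[b]\ne0$, choose $f\equiv b\pmod M$ with $\omega_N^f$ nearest to $z^{(1)}[b]/z^{(0)}[b]$. Output $z[f]=z^{(0)}[b]$.

**Lemma 8.** Algorithm 1 reads $O(K)$ fixed positions and outputs an $O(K)$-sparse vector. Apart from the corrector, it costs $O(K\log K)$.

Suppose that the event of Lemma 7 holds, that $\|\hat x\|_2\le1$, and that $|y[t]-x[t]|\le\eta$ outside $E$. If each call at stage $j$ achieves gain $\Gamma$ for $S_j$ and the corrupted positions of its row, then
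$$\|z-\hat x\|_1\le4N\Gamma_{J+1}\eta\le N\,\Gamma^{J+1}\exp\big(O(\log^{8/3}K)\big)\,\eta.$$

*Proof.* *Cost.* The sample count and the output size are $O(\sum_jm_jB_j)=O(K)$, so the FFTs cost $O(K\log K)$. Syndrome decoding costs $O(\sum_jB_jm_j^3\log M)=O(K\log K)$, because $32^3<2^{16}$.

To subtract the current estimate, split its terms in each bucket into groups of at most $m_j$. The syndromes of a group are the first $2m_j$ coefficients of the power series $\sum_\zeta v_\zeta/(1-\zeta X)$. Pairwise addition of the fractions and one series division give them in $O(m_j\log^2m_j)$ operations. There are $O(K/m_j)$ groups, so the total over all stages is $O(K(\log\log K)^3)$. Sorting and merging the lists costs $O(K\log K)$.

*Step 2.* The spectrum sought is
$$\hat x^{(\iota)}[b]=\sum_{f\equiv b\ (\mathrm{mod}\ M)}\hat x[f]\omega_N^{f\iota}.$$
We claim that before stage $j$ we can write $\hat x^{(\iota)}-z^{(\iota)}=v+v'$, where $v$ has at most $Z_j(b)$ nonzero entries in bucket $b$, and
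$$\|v\|_1\le\Gamma_jN,\qquad\eta+\|v'\|_1\le\Gamma_j\eta.$$
For $j=0$, take $v'=0$.

Given the claim, (1) shows that each residual row has the form (2). Here $a$ is the syndrome vector of $v$, which is supported on $S_j$, and the bounds $R$ and $\nu$ are valid. Every corrected syndrome thus has error at most $\Gamma\Gamma_j\eta$.

If $Z_j(b)\le m_j$, subtracting the decoded vector from $v$ leaves $\ell_1$ norm at most $3M^{3m_j}\Gamma\Gamma_j\eta$ in that bucket. Move this remainder to $v'$. In any other bucket, the subtraction leaves at most $Z_j(b)+m_j\le2Z_j(b)$ entries and increases the norm by at most $2M^{m_j}\Gamma\Gamma_jN$. Keep those entries in $v$. There are at most $M$ buckets, so the claim holds for $j+1$.

No bucket is overloaded at stage $J$. Hence $\|z^{(\iota)}-\hat x^{(\iota)}\|_1\le\Gamma_{J+1}\eta$ at the end.

*Step 3.* Fix a class $b$ modulo $M$, and let $\Delta$ be the sum of the errors of $z^{(0)}[b]$ and $z^{(1)}[b]$. The class contains at most one frequency $f^\star\in S$. The output error in this class is at most $\Delta$, unless $f^\star$ exists and a different $f$ is chosen. In that case, the choice of $f$ gives
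$$\tfrac4N|z^{(0)}[b]|\le|\omega_N^f-\omega_N^{f^\star}|\,|z^{(0)}[b]|\le2\big|z^{(1)}[b]-\omega_N^{f^\star}z^{(0)}[b]\big|\le2\Delta.$$
The error is then at most $2|z^{(0)}[b]|+\Delta\le(N+1)\Delta$. Summing over $b$ completes the proof. ∎

### F. Performance and Computational Complexity

We say that a guarantee holds *reliably* if, with probability $1-O(K^{-c})$ over $(S,E)$, it holds for every admissible $x$ and $y$ with probability $1-O(K^{-c})$ over the algorithm's own random choices.

**Lemma 9.** Let $\eta\in(0,1]$ and $H=\log(N/\eta)$. Suppose that $\|\hat x\|_2\le1$ and that $|y[t]-x[t]|\le\eta$ outside $E$. With Theorem 1 as its corrector, Algorithm 1 costs $O(KH\log K\log^2(KH))$ and reliably has error at most $N\exp(O(\log^{8/3}K))\,\eta$.

*Proof.* There are $O(\log^{5/3}K)$ rows, each of length at least $K/\log^{O(1)}K$. The corrupted positions in each row are $\rho$-random and independent of $S_j$. By Lemmas 2 and 7 and a union bound, all the relevant pairs are contained in good pairs with probability $1-O(K^{-c})$.

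Apply Theorem 1 with $\beta=K^{-c-1}$. Every call has $R/\nu=N/\eta$, and the row lengths sum to $O(K)$, which gives the cost. Lemma 8 with $\Gamma=O(\log^2K)$ gives the error. ∎

**Theorem 2 (main result).** For every $\rho_0<1/2$ and $c\ge1$ there is $C$ such that the following holds. Let $N$ be a power of two, $2\le K\le N/C$, $0\le\rho\le\rho_0$, and $0<\delta<1/2$. Let $S$ be $(K/N)$-random, and let $E$ be independent and $\rho$-random.

Given $N,K,\rho,\delta$, an algorithm reads $y$ at $O(K)$ fixed positions and performs
$$O\big(K\log K+(\rho K+\sqrt K)\log^6(N/\delta)\big)$$
operations. If $\hat x$ is supported on $S$, $\|\hat x\|_2\le1$, and $y=x$ outside $E$, it reliably returns an $O(K)$-sparse $z$ with $\|z-\hat x\|_2\le\delta$.

For $\rho=0$ the algorithm is deterministic and costs $O(K\log K)$. With probability $1-O(K^{-c})$ over $S$, it recovers every $\hat x$ supported on $S$ exactly.

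*Proof.* For $\rho=0$, apply Lemma 8 with the corrector $U^*$ and $\eta=0$. This corrector ignores $R$, so no bound on $\|\hat x\|_2$ is needed.

For $\rho>0$ we construct a cheaper corrector. Consider a row $w=Ua+e+g$ of length $n$, with bounds $\nu\le R$, and put $K'=\lceil\rho n+\sqrt n\rceil$. We use Lemma 9 with length $n$, sparsity $K'$, and failure exponent $2c+2$. If $K'$ exceeds the constant fraction of $n$ allowed there, then $n=O(K')$, and we use Theorem 1 directly instead.

First set to zero all entries with $|w_t|>R+\nu$. Such entries must be corrupted, so (2) remains valid with the same support sets. Now $\|e\|_2\le R'=4\sqrt nR$. Since $U$ is symmetric, one FFT gives
$$\frac{\sqrt n}{R'}\,\overline{U^*w}=\sqrt n\,U\frac{\bar e}{R'}+\frac{\sqrt n}{R'}\,\bar a+\frac{\sqrt n}{R'}\,U\bar g.$$

The first term is a signal with spectrum $\bar e/R'$, supported on a random set of density at most $K'/n$. The second is a corruption on the independent random set $S_j$, of density at most $1/4$. The third is bounded entrywise by $\nu/(4R)$.

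Lemma 9 therefore yields $e'$ with $\|e'-e\|_2\le\exp(O(\log^{8/3}n))\,\nu$. We return $U^*(w-e')$. This corrector has gain $\Gamma=\exp(O(\log^{8/3}K))$. Its failure probabilities, over the sets and over its own choices, are $O(K'^{-2c-2})=O(n^{-c-1})$. A union bound covers all rows.

Run Algorithm 1 with this corrector. Since $J=O(\log\log K)$, Lemma 8 bounds the error by $N\exp(O(\log^3K))\,\eta$. Choose $\eta$ to make this at most $\delta$. With $L=\log(N/\delta)$, every call then has $\log(nR/\nu)=O(L^3)$.

Correcting a row thus costs $O(n\log n+K'L^6)$. The theorem follows from
$$\sum_jm_jB_j=O(K),\qquad\sum_jm_j\sqrt{B_j}=O(\sqrt K).\qquad∎$$

If the coefficients are Gaussian integers of modulus $N^{O(1)}$, scaling and rounding give exact recovery under corruption as well, with $L=O(\log N)$.

### G. Necessity of the Assumptions

Even when $S$ is known, fewer than $|S|$ samples cannot determine its coefficients. The order $O(K)$ is therefore optimal. Two other features of Theorem 2 are also forced.

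**Theorem 3.** Let $\delta<1/2$.

(a) At $\rho=1/2$, no algorithm recovers the spectrum reliably, even from all $N$ samples.

(b) For fixed $\rho>0$, a fixed sampling set that permits recovery with high probability for every support of size $K$ must have $\Omega(K\log K)$ elements.

*Proof.* (a) Take a unit spectrum $\hat x$ on $S$, and let $y=x$ on $E$ and $y=0$ elsewhere. Then $y$ is both the zero signal corrupted on $E$ and the signal $x$ corrupted on $E^c$. No output is within $\delta$ of both spectra. So a guarantee with success probability above $1/2$ cannot hold for both $(S,E)$ and $(S,E^c)$, and these pairs are equally likely.

(b) We may assume that $K$ is a power of two. Let $S$ consist of the multiples of $N/K$, so that every $K$-periodic signal has its spectrum on $S$. If $qK$ positions are sampled, at least $K/2$ classes modulo $K$ contain at most $2q$ of them. With probability at least $1-\exp(-\rho^{2q}K/2)$, all samples in some class lie in $E$.

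The samples then cannot distinguish zero from $\sqrt K$ times the indicator of that class, whose spectrum has norm one. Hence $q=\Omega(\log K)$. ∎

## III. Error-Tolerant Sparse FFT for Generally K-Sparse Signals

### A. Problem Formulation

Now write $\hat x=\hat x_s+\hat x_{ns}$, where $\hat x_s$ is the restriction to the random set $S$ and $\hat x_{ns}$ is arbitrary. As before, $\|\hat x\|_2\le1$ and $y=x$ outside $E$.

Syndrome decoding can amplify dense noise greatly, but Theorem 1 loses only a factor $O(\log^2n)$. We keep that corrector and replace Lemma 6 by the following result [2, Sections 2 and 4].

Let $d$ be a power of two and $m\le d/2$. A randomized algorithm with nonadaptive samples and cost $O(m\log(d/m)\log(d/\nu))$ approximates any spectrum $v\in\mathbb C^d$ within
$$O\Big(\min_{m\text{-sparse }v'}\|v-v'\|_2\Big)+\nu\|v\|_2$$
with probability at least $2/3$. For $m>d/2$ we use an FFT.

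### B. Recovery Performance and Computational Complexity

**Theorem 4.** Let $N,K,S,E$ be as in Theorem 2, with $C$ sufficiently large. An algorithm using $K\log^{O(1)}N$ samples and operations reliably returns a $2K$-sparse $z$ with
$$\|z-\hat x\|_2\le O(\log^2N)\,\|\hat x_{ns}\|_2+N^{-c}.$$

*Proof.* Take $p$ from Lemma 2 with exponent $2c+4$. Let $n$ be the least power of two that is at least $\max(K/p,\log N)$. Put $d=N/n$ and $\nu=N^{-c-1}$. With probability $1-O(K^{-c})$, we have $|S|\le2K$, and each bucket contains at most $m=O(\log K)$ elements of $S$.

Let $s_l$ be the syndrome vectors of $\hat x_s$. By (1), the length-$d$ signal $l\mapsto\omega_N^{-bl}s_l[b]$ has the $m$-sparse spectrum $v_b=(\hat x_s[b+jn])_{j<d}$.

Run the algorithm of [2] on all these signals with shared random choices, and repeat it $O(\log n)$ times. This requests $O(\log^4N)=O(n^4)$ shifts $l$. Answer each request by applying Theorem 1 to that row of $y$, with $R=N$, accuracy $\nu$, and $\beta=n^{-c-4}$. The total cost is $K\log^{O(1)}N$.

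The probability that some requested row is not covered by a good pair is $O(n^{-2c})$. This event depends only on $S$, $E$, and the shifts. By Markov's inequality, its conditional probability is $O(n^{-c})$ for all $(S,E)$ outside an event of probability $O(n^{-c})$. So all requested rows reliably satisfy the bound of Theorem 1.

For the analysis, imagine correcting all $d$ rows in advance. Let $\tilde s_l$ be the result if it satisfies that bound, and let $\tilde s_l=s_l$ otherwise. These vectors are independent of the choices made by the algorithm of [2], and they reliably agree with the answers it receives.

The dense noise $g_l$ in row $l$ is the corresponding row of $x_{ns}$, so $\frac1d\sum_l\|g_l\|_2^2=\|\hat x_{ns}\|_2^2$. Let $\tilde v_b$ be the spectrum of $l\mapsto\omega_N^{-bl}\tilde s_l[b]$. Parseval's identity gives
$$\Big(\sum_b\|\tilde v_b-v_b\|_2^2\Big)^{1/2}=\Big(\frac1d\sum_l\|\tilde s_l-s_l\|_2^2\Big)^{1/2}\le\nu+O(\log^2n)\|\hat x_{ns}\|_2.\tag{10}$$

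With probability $1-O(n^{-c})$, in every bucket a majority of the repetitions lie within $O(\|\tilde v_b-v_b\|_2)+\nu\|v_b\|_2$ of $v_b$. Choose the candidate that is the center of the smallest ball containing a majority. Its error is at most three times this bound.

Sum the squared errors and use (10). Keeping the $2K$ largest entries at most doubles the distance to $\hat x_s$. Adding $\|\hat x_{ns}\|_2$ completes the proof. ∎

The corresponding bound in [1, Theorem 4] has a factor of order $\sqrt{N/K}$ and an additive term in $\|\hat x\|_\infty$, and it assumes correct samples. It uses only $O(K)$ samples, whereas Theorem 4 uses more by a polylogarithmic factor.

## IV. Conclusions

For a randomly supported spectrum, $O(K)$ samples suffice at every fixed corruption rate below one half, and the transform can be computed in time nearly linear in $K$. For $K\ge L^{12}$, the cost $O(K\log K)$ of the uncorrupted problem is retained up to an inverse polylogarithmic corruption rate.

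We have not obtained $O(K\log K)$ time at a constant corruption rate. Lengths other than powers of two, and a constant error factor in Theorem 4, also remain open here.

## Appendix: Proof of Lemma 1

By scaling, assume $\alpha=1$ and $\|h\|_1=1$. Put $v=Ah$, so that $\|v\|_\infty\le1$, and let $\epsilon=\varepsilon/20$. Define $V(t)=\{i:|v_i|>t\}$.

We first show that, with probability $1-n^{-\omega(1)}$, all such $h$ and all $t\in[2/\sqrt n,1]$ satisfy
$$|V(t)\cap\Omega|\le(p+\epsilon)\,|V((1-2\epsilon)t)|+O_\epsilon\big(t^{-2}\log^2(t\sqrt n)\big).\tag{11}$$

*Approximation.* Fix a power of two $s\in[2,\sqrt n]$, and put $t_0=s/\sqrt n$. The vector $h$ is the mean of a random vector whose values are $0$ and the standard basis vectors multiplied by $\pm2$ or $\pm2i$. Let $h'$ be the average of
$$m=\lceil64(\epsilon t_0)^{-2}\log s\rceil$$
independent copies. By Hoeffding's inequality, each coordinate of $Ah'-v$ exceeds $\epsilon t_0$ in modulus with probability at most $4\exp(-m\epsilon^2t_0^2/16)\le s^{-2}$. So some realization $h'$ has at most $n/s^2=t_0^{-2}$ such exceptional coordinates.

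*Counting.* The possible vectors $h'$ are indexed by multisets of size $m$ from $4n+1$ values. Since $m\ge n/s^2$, their number is at most
$$\binom{4n+m}{m}\le\big(3(1+4s^2)\big)^m.$$
Each $|Ah'|$ has at most $n+1$ superlevel sets. Let $\mathcal F$ be the family of all these sets. It does not depend on $h$.

We have $t_0^{-2}\log^2s=\Omega(\log^2n)$, as one sees by considering $s\ge n^{1/4}$ and $s<n^{1/4}$ separately. Hence
$$\log|\mathcal F|+\log^2n=O_\epsilon(t_0^{-2}\log^2s).$$

*Union bound.* For a fixed set $F$ and $q>0$, Hoeffding's inequality gives
$$\Pr\big[|F\cap\Omega|>(p+\epsilon)|F|+q\big]\le\exp(-8\epsilon q).$$
Take $q=(\log|\mathcal F|+\log^2n)/(8\epsilon)$. Then no $F\in\mathcal F$ violates the bound, except with probability $\exp(-\log^2n)$.

For $t\in[t_0,2t_0)$, choose $F=\{i:|(Ah')_i|>(1-\epsilon)t\}$. Outside the exceptional coordinates,
$$V(t)\subseteq F\subseteq V((1-2\epsilon)t).$$
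This proves (11) on that interval. A union bound over $s$ proves it in general.

*Integration.* We may also assume $|\Omega|\le2pn$. Note that $(p+\epsilon)/(1-2\epsilon)^2\le p+\varepsilon$.

In $\|v_\Omega\|_1=\int_0^1|V(t)\cap\Omega|\,dt$, use the trivial bound $|\Omega|$ below $t=\vartheta/\sqrt n$, where $\vartheta=2p^{-2/3}$, and use (11) above it. The result is
$$\|v_\Omega\|_1\le(p+\varepsilon)\|v\|_1+2p\vartheta\sqrt n+O_\epsilon\Big(\sqrt n\int_\vartheta^\infty\frac{\log^2s}{s^2}\,ds\Big).$$
The integral is $O(\vartheta^{-1/2})$, which proves (3).

In $\|v_\Omega\|_2^2=\int_0^12t\,|V(t)\cap\Omega|\,dt$, the range $t<2/\sqrt n$ contributes at most $4$. By (11), the rest is at most
$$(p+\varepsilon)\|v\|_2^2+O_\epsilon\Big(\int_2^{\sqrt n}\frac{\log^2s}{s}\,ds\Big).$$
This proves (4). ∎
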